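\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathrm{pr}}
\newcommand{\sd}{\,\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cov}{\mathrm{cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{\normalfont \scshape Example}
\newtheorem{remark}{\normalfont \scshape Remark}

\begin{document}

\title{Sharp Bounds for Extremes of Aggregated Data \\ with Given $k$-Variate Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The areal reduction factor links the tail of a spatial average to the tail at a point. For Brown--Resnick limits with Gumbel margins it is an explicit function of the bivariate distributions. We study how accurately it is determined without a parametric model, when all $k$-variate distributions of the max-stable limit are known. For an extreme value index $0<\xi\le 1$, the worst-case difference between two processes sharing these distributions is exactly twice the error of best uniform approximation of $x^{1/\xi-1}$ on $[0,1]$ by polynomials of degree $k-1$. For $\xi\le0$ it equals the trivial bound one, for every $k$. For the joint tail of several different averages and $0<\xi\le1$, the worst-case difference has order $k^{-\min(1,2-2\xi)}$, up to logarithmic factors at $\xi=1/2$. Finally, for $\xi=0$, a power variogram on $\RR^d$ with exponent $\alpha<2$ and any sufficiently large cube, we construct stationary isotropic processes that have the $k$-variate distributions of the Brown--Resnick process but an exponentially larger or smaller reduction factor. The relative error in the logarithm of the factor has the largest possible order, $k^{-1-\alpha/d}$.
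\end{abstract}

\section{Introduction}

Rainfall and temperature are measured at points, while their impact often depends on an average over a region. Suppose that the underlying process is in the domain of attraction of a max-stable process with spectral process $W$ and extreme value index $\xi$. After normalization, the exceedance probabilities of the average and of a point value then differ asymptotically by the factor
\begin{equation}\label{eq:theta}
 \theta_\xi=E\left[\left\{\int W(s)^\xi\,\lambda(\mathrm ds)\right\}^{1/\xi}\right],
\end{equation}
where $\lambda$ is a probability measure on the region, and the power mean is a geometric mean if $\xi=0$. This areal reduction factor goes back to \citet{CT96} and \citet{FHZ12}.

\citet{EFO19} extend it to general functionals and obtain the joint tail of several aggregates. For $\xi=0$ and a Brown--Resnick limit with variogram $\gamma$ they find
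\begin{equation}\label{eq:BR}
 \log\theta_0=-\frac14\iint\gamma(s-t)\,\lambda(\mathrm ds)\lambda(\mathrm dt),
\end{equation}
together with a similar expression for the dependence between averages, and they build a downscaling method on these formulas. Since the variogram is a bivariate characteristic, the extremes of averages are in this model determined by pairs of sites. We ask how far this can be extended. Does some formula in terms of pairs, or of $k$-tuples of sites, hold at least approximately for all max-stable limits? And how wrong can \eqref{eq:BR} be for a process that is exactly Brown--Resnick at every $k$ sites?

The closest earlier work concerns portfolios of finitely many heavy-tailed risks. \citet{YSC20} characterize the extreme values of \eqref{eq:theta} under constraints on finitely many extremal coefficients through semi-infinite linear programs, which they solve in closed form for a balanced portfolio and a single coefficient. \citet{EI17} give bounds over divergence neighborhoods of a spectral measure. The recent preprint arXiv:2612.44673, \emph{H\"usler--Reiss meet Black--Scholes}, examines in its Section~4 when a finite-dimensional H\"usler--Reiss law is determined by some of its margins. Here we fix the entire $k$-variate distributions at a continuum of sites and quantify the uncertainty that remains.

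For a single average we find the worst-case uncertainty exactly, for every $k$ and $\xi$. If $0<\xi\le1$, it is twice the distance of $x^{1/\xi-1}$ from the polynomials of degree $k-1$ on $[0,1]$. The reason is that $\theta_\xi$ is the moment of order $1/\xi-1$ of a random variable in $[0,1]$ whose $j$th moment involves only $j+1$ sites. If $\xi\le0$, no value of $k$ improves the worst case over $k=1$. The joint tail of several averages behaves differently. For $0<\xi\le1$ its uncertainty has order $k^{-\min(1,2-2\xi)}$, except that at $\xi=1/2$ our upper and lower bounds differ by a factor of order $\log^2k$.

We then prescribe the $k$-variate distributions, $k\ge2$, to be those of the Brown--Resnick process with variogram $\|h\|^\alpha$, $0<\alpha<2$, and average over a cube of side $T$. Formula \eqref{eq:BR} remains valid up to an additive error of order $T^\alpha k^{-1-\alpha/d}$. For large $T$, errors of this order and of either sign occur for stationary isotropic processes.

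The link between matching moments and polynomial approximation is a standard source of lower bounds \citep{LNS99,WY16}, and it is known to govern how well two distributions of bits with equal $k$-variate margins can be told apart \citep{LN90,BIVW16}. In our setting the variables are unbounded, and only homogeneous functions of them have known expectations. For joint tails we handle this with ideas from quantum algorithms for estimating a mean \citep{Hei02,Ham21}; see Remark~\ref{rem:quantum}.

\section{Bounds for extremes of aggregated data}

\subsection{Background and notation}

Let $\W$ be the class of strictly positive, sample-continuous processes $W$ on $\RR^d$ such that $E\{W(s)\}=1$ for all $s$ and the supremum of $W$ over any compact set is integrable. Each $W\in\W$ defines a simple max-stable process
$$ Z(s)=\max_{i\ge1}U_iW_i(s),\qquad s\in\RR^d, $$
where the $U_i$ form a Poisson process with intensity $u^{-2}\sd u$ on $(0,\infty)$ and the $W_i$ are independent copies of $W$ \citep[Chapter 9]{HF06}. We write $\W^\circ$ for the subclass on which $Z$ is stationary and isotropic, that is, invariant in law under all isometries of $\RR^d$.

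We write $W\sim_kW'$ if the two max-stable processes have the same distribution at every $k$ sites. This is equivalent to
\begin{equation}\label{eq:hom}
 E[f\{W(s_1),\dots,W(s_k)\}]=E[f\{W'(s_1),\dots,W'(s_k)\}]
\end{equation}
for all sites and all Borel functions $f\ge0$ that are homogeneous of order one. Indeed, the left-hand side is the mass that the exponent measure of $(Z(s_1),\dots,Z(s_k))$ gives to $\{f>1\}$. Conversely, $f(w)=\max_iw_i/z_i$ yields minus the logarithm of the distribution function. Equation \eqref{eq:hom} extends to signed $f$ that are integrable on one side.

An \emph{averaging measure} is a probability measure $\lambda$ on $\RR^d$ with compact support and bounded density. We put $\lambda(f)=\int f\sd\lambda$ and
$$ M_\xi(W,\lambda)=\{\lambda(W^\xi)\}^{1/\xi}\quad(\xi\ne0),\qquad M_0(W,\lambda)=\exp\{\lambda(\log W)\}. $$
For averaging measures $\lambda,\lambda_1,\dots,\lambda_L$, the quantities of interest are
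$$ \theta_\xi(W,\lambda)=E\{M_\xi(W,\lambda)\},\qquad
 V_\xi(W;z)=E\left\{\max_{j=1,\dots,L}\frac{M_\xi(W,\lambda_j)}{z_j}\right\},\quad z\in(0,\infty)^L. $$
These are the reduction factor and, on the Fr\'echet scale, the exponent function that \citet{EFO19} obtain for spatial averages. In their setting, the density of an averaging measure is proportional to the marginal scale function on the region. For $\xi\le1$, the inequality between power means gives $0<\theta_\xi\le1$.

\subsection{Univariate tails of aggregated data}

Fix an averaging measure $\lambda$ and define
$$ D_k(\xi)=\sup\left\{|\theta_\xi(W,\lambda)-\theta_\xi(W',\lambda)|:\ W,W'\in\W,\ W\sim_kW'\right\}. $$
For $\beta\ge0$, let $e_n(\beta)$ be the minimum of $\max_{0\le x\le1}|x^\beta-P(x)|$ over the polynomials $P$ of degree at most $n$.

\begin{theorem}\label{thm1}
For every averaging measure and every $k\ge1$,
$$ D_k(\xi)=\begin{cases}1,&\xi\le0,\\ 2e_{k-1}(1/\xi-1),&0<\xi\le1,\\ \infty,&\xi>1.\end{cases} $$
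The supremum is the same if $W$ and $W'$ are restricted to $\W^\circ$. In particular, the reduction factor is a function of the $k$-variate distributions if and only if $\xi\in\{1,1/2,\dots,1/k\}$.
\end{theorem}

The proof is given in Appendix~\ref{app:1}. Its upper bound rests on the following representation. Give the triple $(s_0,u,W)$ the probability distribution
$$ 1\{0<u<W(s_0)\}\,\lambda(\mathrm ds_0)\sd u\ \PP(\mathrm dW). $$
Then $W/u$ describes an extreme event relative to a high threshold, given an exceedance at the random site $s_0$. For $\xi>0$, the variable
\begin{equation}\label{eq:R}
 R=\int\min\{1,W(s)/u\}^\xi\,\lambda(\mathrm ds)\in(0,1]
\end{equation}
is the average of that event after capping it at the threshold.

\begin{proposition}\label{prop}
Let $0<\xi\le1$. Then $\theta_\xi(W,\lambda)=E(R^{1/\xi-1})$. If $W\sim_kW'$, the corresponding variables $R$ and $R'$ have equal moments of orders $0,\dots,k-1$.
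\end{proposition}

\begin{proof}
Put $p=1/\xi$ and $v=W^\xi$. The function $t\mapsto\lambda(v\wedge t)$ is Lipschitz, with derivative $\lambda(v>t)$ almost everywhere. Substituting $u=t^p$, we obtain
$$ \lambda(v)^p=\int_0^\infty p\,\lambda(v\wedge t)^{p-1}\lambda(v>t)\sd t
 =\int_0^\infty\left[\lambda\{\min(1,W/u)^\xi\}\right]^{p-1}\lambda(W>u)\sd u. $$
Taking expectations proves the first claim. Next, $E(R^j)$ is the integral of $E[f_j\{W(s_0),\dots,W(s_j)\}]$ with respect to $\lambda^{\otimes(j+1)}$, where
$$ f_j(w_0,\dots,w_j)=\int_0^{w_0}\prod_{i=1}^j\min(1,w_i/u)^\xi\sd u. $$
This function is homogeneous of order one, so \eqref{eq:hom} applies for $j\le k-1$.
\end{proof}

\begin{example}
The best linear approximation of a convex or concave function is parallel to its chord. Hence $D_2(\xi)=\max_{0\le x\le1}|x-x^{1/\xi-1}|$ for $0<\xi<1$. For $\xi=0.1$ this equals $8\times9^{-9/8}\approx0.675$. Exact knowledge of all bivariate distributions can thus leave two thirds of the range of $\theta_\xi$ open.
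\end{example}

\begin{example}
If $\xi=1/(k+1)$, then $k+1$ sites determine the reduction factor. With one site fewer, the extremal property of the Chebyshev polynomials gives $D_k(\xi)=4^{1-k}$.
\end{example}

\begin{remark}
For $b>0$ not an even integer, the error of best approximation of $|x|^b$ on $[-1,1]$ in degree $n$ is asymptotic to a positive multiple of $n^{-b}$ \citep{Ber38}. Replacing $x$ by $x^2$ in $e_{k-1}$, we see that $D_k(\xi)$ is asymptotic to a positive multiple of $k^{-2(1/\xi-1)}$ if $0<\xi<1$ and $1/\xi$ is not an integer. For small $\xi$ this fast decay starts late. Let $\beta=1/\xi-1\ge1$ and suppose that $D_k(\xi)\le1/2$. The best polynomial then satisfies $|P-1/2|\le3/4$ and $P(1)-P(1-1/\beta)>1/8$. Markov's inequality for polynomials gives $|P'|\le3(k-1)^2/2$, so that $(k-1)^2>\beta/12$.
\end{remark}

\subsection{Multivariate tails of aggregated data}

For averaging measures $\lambda_1,\dots,\lambda_L$, define
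$$ \Delta_k(\xi)=\sup\left\{|V_\xi(W;z)-V_\xi(W';z)|:\ z\in[1,\infty)^L,\ W,W'\in\W,\ W\sim_kW'\right\}. $$
Sending all but one of the $z_j$ to infinity shows that $\Delta_k\ge D_k$. Hence $\Delta_k(\xi)$ does not tend to zero if $\xi\le0$ or $\xi>1$. The remaining cases are covered by the next theorem, which is proved in Appendix~\ref{app:2}.

\begin{theorem}\label{thm2}
Let $0<\xi\le1$ and $r=\min(1,2-2\xi)$, and suppose that $\lambda_1,\dots,\lambda_L$ are not all equal. There are constants $c,C>0$, depending only on $\xi$ and $\lambda_1,\dots,\lambda_L$, such that for all $k\ge1$,
$$ ck^{-r}\le\Delta_k(\xi)\le\begin{cases}Ck^{-r},&\xi\ne1/2,\\ Ck^{-1}\log^2(2k),&\xi=1/2.\end{cases} $$
The lower bound also holds if $W$ and $W'$ are restricted to $\W^\circ$.
\end{theorem}

Thus there is no pair $(\xi,k)$ for which the joint tail of two different averages is a function of the $k$-variate distributions. If $\xi=1/3$, for instance, triples of sites determine both marginal tails, whereas $k$ sites determine the joint tail only to order $1/k$. If $\xi=1$, the reduction factor is always one, but the uncertainty in the joint tail does not tend to zero. The rate changes at $\xi=1/2$, the boundary of finite variance. We do not know whether a logarithmic factor is needed there.

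\begin{remark}\label{rem:quantum}
The upper bound uses a random approximation of $\lambda(W^\xi)$ whose law is a polynomial in $\lambda$. The output law of a quantum query algorithm has a similar polynomial form \citep{BBCMW01}, and $r$ is the exponent known from quantum summation of sequences bounded in $L^{1/\xi}$ \citep{Hei02,HN03}. We take the decomposition into levels from \citet{Hei02} and the use of an estimated quantile as a truncation point from \citet{Ham21}. The proof does not rely on any result about quantum algorithms.
\end{remark}

\section{Processes with Brown--Resnick $k$-variate distributions}

The processes used for the lower bounds above oscillate on a fine scale, and their $k$-variate distributions are chosen to be unfavorable. We now prescribe these distributions instead. Let $\gamma(h)=\|h\|^\alpha$ with $0<\alpha<2$, and let $G$ be a continuous centered Gaussian process with $G(0)=0$ and $\mathrm{var}\{G(s)-G(t)\}=\gamma(s-t)$. Then $W_\gamma=\exp(G-\gamma/2)\in\W^\circ$ generates the Brown--Resnick process \citep{KSH09}. Let $\lambda_T$ be uniform on $[0,T]^d$. By \eqref{eq:BR}, $\log\theta_0(W_\gamma,\lambda_T)$ is a negative multiple of $T^\alpha$.

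\begin{theorem}\label{thm3}
Let $0<\alpha<2$ and $k\ge2$.
\begin{enumerate}
\item[(i)] For every $T>0$ and every $W\in\W$ with $W\sim_kW_\gamma$,
$$ \left|\frac{\log\theta_0(W,\lambda_T)}{\log\theta_0(W_\gamma,\lambda_T)}-1\right|\le\left\lfloor(k-1)^{1/d}\right\rfloor^{-d-\alpha}. $$
\item[(ii)] There are $c=c(d,\alpha)>0$ and $T_0=T_0(d,\alpha,k)$ such that, for every $T\ge T_0$, there exist $W^+,W^-\in\W^\circ$, depending on $T$, with $W^\pm\sim_kW_\gamma$ and
$$ \frac{\theta_0(W^+,\lambda_T)}{\theta_0(W_\gamma,\lambda_T)}\ge\exp\left(cT^\alpha k^{-1-\alpha/d}\right),\qquad
 \frac{\theta_0(W^-,\lambda_T)}{\theta_0(W_\gamma,\lambda_T)}\le\exp\left(-cT^\alpha k^{-1-\alpha/d}\right). $$
\end{enumerate}
\end{theorem}

The two parts match up to a factor that depends only on $d$ and $\alpha$. The proof can be found in Appendix~\ref{app:3}. Extremes of the average over a large cube are caused by a rare set of unusually flat events, and any $k$ sites see only part of the reason why this set is rare. Its probability can therefore be changed by an exponential factor, with the effect on all $k$-variate distributions canceled by a bounded reweighting of much more common events. Averaging over the isometry group preserves stationarity and isotropy.

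\begin{remark}
No such exponential discrepancy is possible for $0<\xi<1$. In that case $T^{d(1/\xi-1)}\theta_\xi(W,\lambda_T)$ is bounded away from zero and infinity, uniformly over $T\ge1$ and $W\sim_2W_\gamma$. To see this, put $p=1/\xi$ and note that in \eqref{eq:R},
$$ \PP\{W(s)/u>z\mid s_0\}=E[\min\{W_\gamma(s_0),W_\gamma(s)/z\}]\le z^{-1/2}e^{-\gamma(s-s_0)/8}, $$
because a minimum is at most the geometric mean. Integration over $z\in(0,1)$ and Minkowski's inequality give $\|T^dR\|_p\le\int_{\RR^d}\{2e^{-\gamma(h)/8}\}^\xi\sd h<\infty$. The equality above with $z=1$ and $\|s-s_0\|\le d^{1/2}$ bounds $E(T^dR)$ away from zero. By H\"older's inequality, $E\{(T^dR)^{p-1}\}$ is bounded away from zero and infinity, and Proposition~\ref{prop} gives the claim.
\end{remark}

\section{Consequences for statistical inference}

Suppose that $\xi$ is known and that we observe independent copies of $\mathrm{sgn}(\xi)Z^\xi$, or of $\log Z$ if $\xi=0$. Each copy is recorded at no more than $k$ deterministic sites, which may change from one copy to the next. If $W\sim_kW'$, the data have the same distribution under both models. By the triangle inequality, every estimator therefore satisfies
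$$ \sup_{W\in\W^\circ}E|\hat\theta-\theta_\xi(W,\lambda)|\ge D_k(\xi)/2, $$
whatever the sample size.

In the Gumbel case, $\log\theta_0$ is the asymptotic difference between areal and point return levels, in units of the scale parameter. By Theorem~\ref{thm3}, a conversion between these levels based on \eqref{eq:BR} can be wrong by $cT^\alpha k^{-1-\alpha/d}$ such units on a large cube. This can happen although the extremogram, and every other characteristic of $k$ point values, agrees exactly with the Brown--Resnick model. These bounds concern information from point values. They do not restrict what can be learned when the averages themselves are also observed.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{app:1}

\subsection{Random mosaics}

For $0<a<b$ and $t\in[0,1]$, let $m_\xi(t)=\{(1-t)a^\xi+tb^\xi\}^{1/\xi}$ if $\xi\neq0$, and $m_0(t)=a^{1-t}b^t$.

\begin{lemma}\label{lem:mosaic}
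Let $x$ and $x'$ be continuous random fields on $\RR^d$ with values in $[0,1]$, each invariant in law under isometries. Suppose that their mixed moments of total degree at most $k$ agree. Then there are $W_n,W_n'\in\W^\circ$ with $W_n\sim_kW_n'$ such that, for all $\xi$ and all averaging measures $\lambda_1,\dots,\lambda_L$,
$$ E\left\{\max_jM_\xi(W_n,\lambda_j)\right\}\longrightarrow\frac{E[\max_jm_\xi\{\lambda_j(x)\}]}{a+(b-a)E\{x(0)\}}, $$
and likewise for $W_n'$ and $x'$.
\end{lemma}

\begin{proof}
Take continuous functions $\psi_n:\RR^d\to[0,1]$ with compact support in $(0,1)^d$ and $\int\psi_n\to1$. Let $O$ be a uniform orthogonal matrix and let $U$ be uniform on $[0,1)^d$, with $O$, $U$ and $x$ independent. Partition $\RR^d$ into the cells $C_z=n^{-1}O(z+U+[0,1)^d)$, $z\in\ZZ^d$, with corners $c_z=n^{-1}O(z+U)$. Given $O$, $U$ and $x$, let the $B_z$ be independent Bernoulli variables with means $x(c_z)$. Put
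$$ \tilde W_n(s)=a+(b-a)\sum_zB_z\,\psi_n(nO^{-1}s-z-U),\qquad W_n=\tilde W_n/E\{\tilde W_n(0)\}. $$
The field $\tilde W_n$ is continuous, takes values in $[a,b]$ and is invariant in law, so $W_n\in\W^\circ$. Given $O$ and $U$, any $k$ sites lie in at most $k$ cells. The joint law of the corresponding $B_z$ depends only on mixed moments of $x$ of degree at most $k$. The same construction with $x'$ therefore gives $W_n'\sim_kW_n$.

We have $E\{\tilde W_n(0)\}=a+(b-a)E\{x(0)\}\int\psi_n$. At each site, the mean absolute difference between $\tilde W_n$ and $a+(b-a)\sum_zB_z1_{C_z}$ is at most $(b-a)(1-\int\psi_n)$. Given $O$, $U$ and $x$, the sum $\sum_z\lambda_j(C_z)B_z$ has variance at most $\max_z\lambda_j(C_z)\to0$, and its mean tends to $\lambda_j(x)$. Hence, for any continuous $g$ on $[a,b]$,
$$ \lambda_j\{g(\tilde W_n)\}\to\{1-\lambda_j(x)\}g(a)+\lambda_j(x)g(b) $$
in probability. Take $g(w)=w^\xi$ or $g(w)=\log w$ and use bounded convergence.
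\end{proof}

\subsection{Upper and lower bounds}

For $\xi\le0$ we have $D_k\le1$, because $0<\theta_\xi\le1$. For $0<\xi\le1$, let $P$ be the best approximation of $x^{1/\xi-1}$ of degree at most $k-1$. By Proposition~\ref{prop}, both $\theta_\xi(W,\lambda)$ and $\theta_\xi(W',\lambda)$ lie within $e_{k-1}(1/\xi-1)$ of $E\{P(R)\}=E\{P(R')\}$. This proves the upper bounds.

For the lower bounds, define $g$ on $(0,1]$ by $g(t)=t^{1/\xi-1}$ if $\xi>0$ and by $g(t)=1\{t=1\}$ if $\xi\le0$. Given nodes $0<t_0<\dots<t_k\le1$, the divided difference weights $\prod_{j\ne i}(t_i-t_j)^{-1}$ alternate in sign and annihilate the polynomials of degree at most $k-1$. After normalization, their positive and negative parts are probability measures $\pi$ and $\pi'$ with equal moments up to order $k-1$.

For a small $\kappa>0$, let $x$ be constant in space, with law $\kappa t^{-1}\pi(\mathrm dt)$ on $(0,1]$ and the remaining mass at zero; this change of measure is also used by \citet{WY16}. Define $x'$ from $\pi'$ with the same $\kappa$. Then $x$ and $x'$ have mean $\kappa$ and equal moments up to order $k$. Apply Lemma~\ref{lem:mosaic} with $L=1$ and $b=1$, and let $a\downarrow0$. Since $m_\xi(0)\to0$ and $m_\xi(t)\to tg(t)$ for $t>0$, the supremum over $\W^\circ$ is at least
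\begin{equation}\label{eq:gap}
 \left|\int g\sd\pi-\int g\sd\pi'\right|.
\end{equation}

It remains to choose the nodes. If $0<\xi\le1$, take $k+1$ alternation points of the best approximation of $g$ on $[\varepsilon,1]$ of degree at most $k-1$. Then \eqref{eq:gap} is twice the error of that approximation. By an affine change of variable and the uniform continuity of $g$, this error tends to $e_{k-1}(1/\xi-1)$ as $\varepsilon\downarrow0$.

If $\xi>1$, fix $t_1,\dots,t_k$ and let $t_0\downarrow0$. All weights have finite nonzero limits and $g(t_0)\to\infty$, so \eqref{eq:gap} diverges. If $\xi\le0$, take $t_k=1$ and let $t_{k-1}\uparrow1$ with the other nodes fixed. The weight at $t_k$ is the only positive weight that diverges. Thus $\pi(\{1\})\to1$ while $\pi'(\{1\})=0$, and \eqref{eq:gap} tends to one. \qed

\section{Proof of Theorem \ref{thm2}}\label{app:2}

Put $p=1/\xi$. In this appendix, $c$ and $C$ denote positive constants that depend only on $\xi$ and the averaging measures. For positive integers $n$ and $\nu$, we use the Jackson kernel
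$$ K_n(\phi)=\left\{\frac{\sin(n\phi)}{n\sin\phi}\right\}^{2\nu}. $$
It is an even trigonometric polynomial in $2\phi$ of degree $\nu(n-1)$, and hence a polynomial of that degree in $\sin^2\phi$. It satisfies
\begin{equation}\label{eq:kernel}
 K_n(\phi)\le\min\left(1,\frac{\pi}{2n|\phi|}\right)^{2\nu}\quad\left(|\phi|\le\frac\pi2\right),\qquad
 K_n(\phi)\ge\left(\frac2\pi\right)^{2\nu}\quad\left(|\phi|\le\frac\pi{2n}\right).
\end{equation}

\subsection{Upper bound}

Since $V_\xi\le L$ on $[1,\infty)^L$, we may assume that $p>1$ and that $k$ is large. Fix an integer $\nu>p+1$. Let $\phi^{(n)}$ have density proportional to $K_n$ on $[-\pi/2,\pi/2]$. Let $U^{(n)}$ have density proportional to the polynomial $K_n(\arcsin\sqrt u)$ on $(0,1)$. By \eqref{eq:kernel}, the latter density is at most $Cn^2$, and
\begin{equation}\label{eq:mom}
 \|\phi^{(n)}\|_{2p}\le C/n,\qquad\|U^{(n)}\|_p\le C/n^2.
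\end{equation}

\emph{Step 1: a random approximation of an average.} Let $n=2^J$ for an integer $J\ge1$, let $\eta=|\xi-1/2|$, and put
$$ n_j=\left\lceil n\{2^{-\eta j}+2^{-\eta(J-j)}\}\right\rceil\ge2^j,\qquad j=0,\dots,J. $$
Let $U_j$ and $\phi_j$, $j=0,\dots,J$, be independent and distributed as $U^{(2^j)}$ and $\phi^{(n_j)}$, respectively.

Fix an averaging measure $\lambda$ and a positive continuous function $v$. Write $\sigma=\lambda(v^p)^{1/p}$ and $q(u)=\inf\{t:\lambda(v>t)\le u\}$, so that $\int_0^1q^p=\sigma^p$. Define $t_j=q(U_j)$ and $\tau_j=\max(t_0,\dots,t_j)$, and set $\tau_{-1}=0$ and $U_{-1}=1$. With the convention $0/0=0$, let
$$ x_j=\lambda\left(\frac{v\wedge\tau_j-v\wedge\tau_{j-1}}{\tau_j-\tau_{j-1}}\right),\qquad
 \hat x_j=\sin^2(\arcsin\sqrt{x_j}+\phi_j),\qquad
 \hat m=\sum_{j=0}^J(\tau_j-\tau_{j-1})\hat x_j. $$
We have $\tau_j-\tau_{j-1}\le t_j$ and $x_j\le\lambda(v>\tau_{j-1})\le U_{j-1}$. The identity $\sin^2(\psi+\phi)-\sin^2\psi=\sin\phi\,\sin(2\psi+\phi)$ gives $|\hat x_j-x_j|\le2x_j^{1/2}|\phi_j|+\phi_j^2$. H\"older's inequality gives $\lambda\{(v-\tau_J)_+\}\le\sigma U_J^{1-\xi}$. Therefore
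$$ |\hat m-\lambda(v)|\le\sum_{j=0}^Jt_j\left(2U_{j-1}^{1/2}|\phi_j|+\phi_j^2\right)+\sigma U_J^{1-\xi}. $$
The bound on the density of $U_j$ implies $\|t_j\|_p\le C4^{j\xi}\sigma$. Using independence, \eqref{eq:mom} and $n_j\ge2^j$, we obtain
\begin{equation}\label{eq:err}
 \|\hat m-\lambda(v)\|_p\le C\sigma\left\{\sum_{j=0}^J\frac{2^{(2\xi-1)j}}{n_j}+n^{2\xi-2}\right\}\le C\sigma\ell_nn^{-r},
\end{equation}
where $\ell_n=1$ if $\xi\ne1/2$ and $\ell_n=J+1$ if $\xi=1/2$. For the last inequality, bound $n_j$ below by its first summand if $\xi\le1/2$ and by its second summand otherwise. Note also that $\sum_jn_j\le Cn\ell_n$.

\emph{Step 2: the number of sites involved.} With $F(t)=\lambda(v\le t)$, we have $\PP(t_j\le t)=\PP\{U_j\ge1-F(t)\}$. This is a fixed polynomial in $F(t)$, of degree at most $\nu2^j$ and without constant term. Now $F^i$ is the distribution function of the maximum of $v$ over $i$ independent sites drawn from $\lambda$. So the law of $t_j$ is a fixed linear combination of the laws of such maxima, with $1\le i\le\nu2^j$.

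Next, for $x_j=\sin^2\psi$ and bounded $g$, periodicity and symmetry show that the conditional expectation of $g(\hat x_j)$ is a fixed multiple of
$$ \int_{-\pi/2}^{\pi/2}g(\sin^2\chi)\{K_{n_j}(\chi-\psi)+K_{n_j}(\chi+\psi)\}\sd\chi. $$
The term in braces is an even trigonometric polynomial in $2\psi$, and so a polynomial in $x_j$. Given $t_0,\dots,t_J$, the $\hat x_j$ are thus independent with laws $\sum_{i=0}^{\nu n_j}x_j^i\kappa_{ji}$, for fixed finite signed measures $\kappa_{ji}$ on $[0,1]$. The power $x_j^i$ is an integral over $i$ further sites. Its integrand lies in $[0,1]$ and does not change when $v$ and the thresholds are multiplied by the same constant.

Construct $\hat m_1,\dots,\hat m_L$ from $\lambda_1,\dots,\lambda_L$ with independent randomizations. By the preceding two paragraphs, the expectation of $\max_l\hat m_l^p/z_l$ for fixed $v$ is a finite linear combination of integrals over at most $Cn\ell_n$ sites. Each integrand is a fixed Borel function of the values of $v$ at these sites. It is homogeneous of order $p$ and bounded in absolute value by a multiple of the $p$th power of their maximum.

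\emph{Step 3: conclusion.} Choose the largest $n=2^J$ for which this bound on the number of sites is at most $k$, and take $v=W^\xi$. By \eqref{eq:hom}, the overall expectation $\hat V=E(\max_l\hat m_l^p/z_l)$ is the same for $W$ and for any $W'\sim_kW$. Since $E\{\lambda_l(W)\}=1$ and $z_l\ge1$, Minkowski's inequality and \eqref{eq:err} give
$$ |\hat V^{1/p}-V_\xi(W;z)^{1/p}|\le C\ell_nn^{-r}, $$
and likewise for $W'$. As $V_\xi\le L$, it follows that $\Delta_k\le C\ell_nn^{-r}$. Finally, $n\ge ck$ if $\xi\ne1/2$, whereas $n\ge ck/\log(2k)$ and $\ell_n\le C\log(2k)$ if $\xi=1/2$.

\subsection{Lower bound}

Assume that $\lambda_1\ne\lambda_2$. Take $z_1=z_2=1$ and let the other $z_j$ tend to infinity, which reduces the problem to $L=2$. Since $\Delta_k$ is nonincreasing in $k$, also when restricted to $\W^\circ$, it suffices to consider large $k$.

\emph{Step 1: two distributions with equal moments.} Take $\nu=3$ and $\phi_j=\pi j/(8k)$ for $-4k<j\le4k$. Then $\sum_j(-1)^je^{2\mathrm{i}l\phi_j}=0$ for all integers $|l|<4k$. Consequently, for any $\psi$, the points $y_j=\sin^2(\psi+\phi_j)$ satisfy
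$$ \sum_j(-1)^jK_k(\phi_j)y_j^i=0,\qquad i=0,\dots,k. $$
Let $Y$ take the value $y_j$ for an even index $j$ chosen with probability proportional to $K_k(\phi_j)$, and define $Y'$ in the same way from the odd indices. The two normalizing constants agree, and so do the moments of $Y$ and $Y'$ up to order $k$. By \eqref{eq:kernel}, $K_k(\phi_j)\le\min(1,4/|j|)^6$, and hence $\PP(Y=y_0)\ge c$. Choose
$$ \begin{array}{llll}
 \psi=\pi/4,& h=\tfrac12\sin\{\pi/(4k)\},& H=1,&\quad\text{if }p\ge2,\\[2pt]
 \psi=0,& h=\sin^2\{\pi/(8k)\},& H=k^{2/p},&\quad\text{if }p<2.
\end{array} $$
In both cases $Hh$ has exact order $k^{-r}$. Moreover, $|y_j-y_0|\le j^2h$ for all $j$, and $|y_j-y_0|\ge h$ for odd $j$. The function
$$ (h-|y-y_0|)_+=\tfrac12|y-y_0+h|-|y-y_0|+\tfrac12|y-y_0-h| $$
thus has expectation at least $ch$ at $Y$, and it vanishes at $Y'$. For some $y^*\in\{y_0-h,y_0,y_0+h\}$ we therefore have
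\begin{equation}\label{eq:kink}
 \big|E|Y-y^*|-E|Y'-y^*|\big|\ge ch,\qquad E(Y-y^*)^2+E(Y'-y^*)^2\le Ch^2.
\end{equation}
Since the means of $Y$ and $Y'$ agree, necessarily $y^*\in[0,1]$.

\emph{Step 2: two processes.} Let $\zeta(s)=\{1+\cos(\omega^\top s+\vartheta)\}/2$, where $\omega$ is standard normal in $\RR^d$ and $\vartheta$ is uniform on $[0,2\pi)$, independently of each other and of $Y$ and $Y'$. This field is invariant in law under isometries. Put $\zeta_j=\lambda_j(\zeta)$. The characteristic functions of $\lambda_1$ and $\lambda_2$ differ on a nonempty open set, so $E|\zeta_1-\zeta_2|>0$.

Apply Lemma~\ref{lem:mosaic} to $x=y^*+(Y-y^*)\zeta$ and $x'=y^*+(Y'-y^*)\zeta$, with $a=1$ and $b=(1+H)^p$. The two limits have the same denominator, which is at most $C$. This is clear for $p\ge2$, and for $p<2$ it follows from $b\le4k^2$ and $E\{x(0)\}\le Ck^{-2}$. The numerator for $x$ is $E\{(1+Hy^*+HS)^p\}$, where
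$$ S=\max_{j=1,2}(Y-y^*)\zeta_j=\tfrac12(Y-y^*)(\zeta_1+\zeta_2)+\tfrac12|Y-y^*|\,|\zeta_1-\zeta_2|. $$
On $[1,1+H]$, the function $t^p$ has first derivative at least one and second derivative between $0$ and $C(p-1)$. A Taylor expansion at $1+Hy^*$, together with $E(Y)=E(Y')$ and \eqref{eq:kink}, shows that the two numerators differ by at least
$$ cHh-C(p-1)(Hh)^2. $$
The second term vanishes if $p=1$, and $Hh\to0$ if $p>1$. The difference is thus at least $ck^{-r}$ for large $k$. \qed

\section{Proof of Theorem \ref{thm3}}\label{app:3}

\subsection{Tilted distributions}

Rescale space so that the averaging measure $\lambda$ is uniform on $[0,1]^d$. By self-similarity, the Brown--Resnick spectral process becomes
$$ W=\exp(\sigma Y),\qquad Y=G-\sigma\gamma/2,\qquad\sigma=T^{\alpha/2}. $$
We regard $Y$ as the canonical process on the space of continuous functions vanishing at the origin, with law $P$. For compactly supported probability measures, write $\gamma(\mu,\mu')=\iint\gamma(s-t)\mu(\mathrm ds)\mu'(\mathrm dt)$ and $\gamma(s,\mu)=\gamma(\delta_s,\mu)$. Since $2\,\cov\{G(s),G(t)\}=\gamma(s)+\gamma(t)-\gamma(s-t)$,
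\begin{equation}\label{eq:laplace}
 E[\exp\{\mu(\log W)\}]=\exp\{-\sigma^2\gamma(\mu,\mu)/4\}.
\end{equation}
Let $P_\mu$ have density proportional to $\exp\{\mu(\log W)\}$ with respect to $P$, and let $E_\mu$ be its expectation. Exponential tilting of a Gaussian law changes only the mean. Under $P_\mu$, the process $Y$ is therefore distributed as
\begin{equation}\label{eq:tilt}
 G(s)+\frac\sigma2\{\gamma(0,\mu)-\gamma(s,\mu)\},\qquad s\in\RR^d.
\end{equation}
For an isometry $g$, put $Y^g(s)=Y(gs)-Y(g0)$, so that $(Y^g)^{g'}=Y^{gg'}$. By \eqref{eq:tilt}, the law of $Y^g$ under $P_\mu$ is $P_{g^{-1}\mu}$, where $g^{-1}\mu$ is the image of $\mu$ under $g^{-1}$. Taking $\mu=\delta_{g0}$ gives, for integrable $\Phi$,
\begin{equation}\label{eq:shift}
 E\{W(g0)\Phi(Y^g)\}=E\{\Phi(Y)\}.
\end{equation}

\subsection{Part (i)}

Let $W'\sim_kW$ and $\Lambda(\mu)=\log E[\exp\{\mu(\log W')\}]$. Put $n=\lfloor(k-1)^{1/d}\rfloor$ and $\bar\gamma=\gamma(\lambda,\lambda)$. Divide the cube into $n^d$ congruent subcubes, draw one uniform point from each independently, and let $\kappa$ be the empirical measure of these points. Denote averaging over $\kappa$ by $\langle\cdot\rangle$. Then
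$$ \langle\kappa\rangle=\lambda,\qquad\langle\gamma(\lambda,\kappa)\rangle=\bar\gamma,\qquad\langle\gamma(\kappa,\kappa)\rangle=\bar\gamma(1-n^{-d-\alpha}). $$
The last identity holds because exactly the $n^d$ diagonal terms are missing, each of size $n^{-2d-\alpha}\bar\gamma$. By \eqref{eq:hom} and \eqref{eq:laplace}, $\Lambda(\kappa)=-\sigma^2\gamma(\kappa,\kappa)/4$.

Jensen's inequality gives $\exp\{\lambda(\log W')-\langle\Lambda(\kappa)\rangle\}\le\langle\exp\{\kappa(\log W')-\Lambda(\kappa)\}\rangle$, and the right-hand side has expectation one. Thus
$$ \Lambda(\lambda)\le\langle\Lambda(\kappa)\rangle=-\sigma^2\bar\gamma(1-n^{-d-\alpha})/4. $$
For the opposite bound, fix $\kappa$ and apply Jensen's inequality under the law of $W'$ tilted by $\exp\{\kappa(\log W')\}$. This gives
$$ \Lambda(\lambda)\ge\Lambda(\kappa)+e^{-\Lambda(\kappa)}\int E\left[e^{\kappa(\log W')}\{\log W'(s)-\kappa(\log W')\}\right]\lambda(\mathrm ds). $$
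The expression in square brackets is homogeneous of order one in the values at $n^d+1\le k$ sites. By \eqref{eq:hom}, we may replace $W'$ by $W$ in its expectation and in its absolute expectation; the latter justifies the use of Fubini's theorem. By \eqref{eq:tilt}, the second term on the right equals $\sigma^2\{\gamma(\kappa,\kappa)-\gamma(\lambda,\kappa)\}/2$. Averaging over $\kappa$ yields $\Lambda(\lambda)\ge-\sigma^2\bar\gamma(1+n^{-d-\alpha})/4$, which proves (i).

\subsection{Part (ii)}

Below, $c$ and $C$ depend only on $d$ and $\alpha$, while $C_k$ may also depend on $k$. None of them depends on $\sigma$.

\emph{Step 1: local Gaussian coordinates.} The process $G$ has spectral density $f_G(\omega)$ proportional to $\|\omega\|^{-d-\alpha}$. The map $G(s)\mapsto e^{\mathrm is^\top\omega}-1$ extends to an isometry from the closed linear span of $G$ onto the Hermitian functions in $L^2(f_G)$. It is onto because, if $\psi$ is orthogonal to its range, then for every $t$ the integrable function $(e^{\mathrm it^\top\omega}-1)\bar\psi f_G$ has zero Fourier transform.

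Let $\phi(s)=\int e^{\mathrm is^\top\omega}\hat\phi(\omega)\sd\omega$ be real, smooth and compactly supported. The complex conjugate of $\hat\phi/f_G$ corresponds to a variable $\zeta_\phi$ in the span of $G$ such that
$$ \cov\{G(s),\zeta_\phi\}=\phi(s)-\phi(0),\qquad\mathrm{var}(\zeta_\phi)=\int|\hat\phi|^2/f_G. $$
Fix such a function $\phi\ge0$, supported in the unit ball and scaled so that $\chi=|\hat\phi|^2/f_G$ has integral one. Let $l=\lceil(100k)^{1/d}\rceil$ and $m=l^d$, and let $s_1,\dots,s_m$ be the centers of the subcubes of side $1/l$. For $q\ge4$, put $\rho=1/(ql)$ and
$$ \phi_i(s)=\rho^{\alpha/2}\phi\{(s-s_i)/\rho\},\qquad i=1,\dots,m. $$
These functions have disjoint supports in the open unit cube. Let $Q$ be the covariance matrix of $\zeta=(\zeta_{\phi_1},\dots,\zeta_{\phi_m})$. Index the subcubes by $z\in\{1,\dots,l\}^d$. Scaling and periodization give
$$ u^\top Qu=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}\Big|\sum_zu_ze^{\mathrm iz^\top\omega}\Big|^2\left\{\left(\frac{2\pi}q\right)^d\sum_{j\in\ZZ^d}\chi\left(\frac{\omega+2\pi j}q\right)\right\}\mathrm d\omega. $$
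As $\chi$ is continuous and rapidly decreasing, the Riemann sum in braces tends to one as $q\to\infty$, uniformly in $\omega$. We can thus fix $q=q(d,\alpha)$ such that $Q-I$ and $Q^{-1}-I$ have operator norm at most $1/20$.

Put $N=Q^{-1}\zeta$, chosen as a Borel function of $Y$, and let $Y^\perp=Y-\sum_iN_i\phi_i$. Under $P$, the vector $N$ is centered normal with covariance $Q^{-1}$; we denote its density by $\varphi$. It is uncorrelated with $Y^\perp$ and hence independent of it. The values of $Y$ at any $k$ sites are functions of $Y^\perp$ and at most $k$ of the $N_i$.

Let $b\in\RR^m$ be the vector whose entries all equal $\sigma\int\phi_1$, and let $B=\|b\|$. Since $\int\phi_1=\rho^{d+\alpha/2}\int\phi$, the number $B^2$ is a constant multiple of $\sigma^2l^{-d-\alpha}$, so that
\begin{equation}\label{eq:B}
 c\sigma^2k^{-1-\alpha/d}\le B^2\le C\sigma^2.
\end{equation}

\emph{Step 2: the events responsible for a large average.} Equip the isometries $s\mapsto Os+t$ with the Haar measure $\mathrm dg=\mathrm dt\,\mathrm dO$, where $\mathrm dO$ has total mass one. Put $r_0=d^{1/2}+1$. Choose a compact neighborhood $\mathcal U$ of the identity, independent of $\sigma$, such that for $g\in\mathcal U$ the cube $g^{-1}[0,1]^d$ contains the supports of all the $\phi_i$ and lies in the ball of radius $r_0$ about the origin. Choose $M>r_0$ such that $(t-r_0)^\alpha-r_0^\alpha\ge t^\alpha/2$ for $t\ge M$. Define
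$$ F=\{u\in\RR^m:\|u-b\|\le B/10\},\qquad K=\{Y:Y(s)<0\text{ for all }\|s\|\ge M\}, $$
and $A=K\cap\{N\in F\}$.

Let $g\in\mathcal U$ and $\mu=g^{-1}\lambda$. Under $P_\mu$, the variable $\zeta_{\phi_i}$ has mean $\sigma\mu(\phi_i)=b_i$. So $N$ has mean $Q^{-1}b$, which is within $B/20$ of $b$, and
$$ P_\mu(N\notin F)\le P(\|N\|>B/20)\le C_ke^{-cB^2}. $$
By \eqref{eq:tilt} and the choice of $M$,
$$ P_\mu(K^c)\le\PP\Big\{\sup_{\|s\|\ge1}G(s)/\|s\|^\alpha\ge\sigma/4\Big\}\le Ce^{-c\sigma^2}. $$
The last step is the Borell--TIS inequality. It applies because the variances are at most one and, by self-similarity, the expected absolute supremum over $2^j\le\|s\|\le2^{j+1}$ is at most $C2^{-j\alpha/2}$. Together with \eqref{eq:B}, these bounds give
\begin{equation}\label{eq:A}
 P_\lambda(Y^g\notin A)\le\varepsilon\quad(g\in\mathcal U),\qquad\varepsilon=C_ke^{-cB^2}.
\end{equation}

For a bounded Borel function $f$ vanishing outside $K$, put $\bar f(Y)=\int f(Y^g)\sd g$. Left invariance of the Haar measure gives $\bar f(Y^g)=\bar f(Y)$. If $Y^g$ and $Y^{g'}$ both lie in $K$, then $\|g0-g'0\|<M$, since otherwise each of $Y(g0)$ and $Y(g'0)$ would be smaller than the other. Hence
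\begin{equation}\label{eq:bar}
 \int|f(Y^g)|\sd g\le C\sup|f|.
\end{equation}
Let $v$ be half the Haar measure of $\mathcal U$, and define
$$ w=\frac{1_A}{\max(v,\overline{1_A})}. $$
Then $0\le w\le C_k$ and $\bar w=\min(1,\overline{1_A}/v)$. If $\bar w(Y)<1$, the set of $g\in\mathcal U$ with $Y^g\notin A$ has measure greater than $v$. By \eqref{eq:A} and Markov's inequality,
\begin{equation}\label{eq:w}
 0\le\bar w\le1,\qquad E_\lambda(\bar w)\ge1-2\varepsilon.
\end{equation}

\emph{Step 3: a small function with the same effect at $k$ sites.} Write $w(y,u)=w(y+\sum_iu_i\phi_i)1_F(u)$, so that $w(Y)=w(Y^\perp,N)$. For $J\subset\{1,\dots,m\}$ with $|J|\le k$, define
$$ w_J(y,u)=\frac{1\{u_{J^c}\in[0,1]^{J^c}\}}{\varphi(u)}\int_{\RR^{J^c}}w\{y,(u_J,x)\}\,\varphi(u_J,x)\sd x, $$
and regard $w_J=w_J(Y^\perp,N)$ as a function of $Y$. It is the density of the measure obtained from $w\sd P$ by replacing the $N_i$, $i\notin J$, with independent uniform variables on $[0,1]$. In the manner of a Hoeffding decomposition, put
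$$ h=\sum_{|I|\le k}\ \sum_{J\subset I}(-1)^{|I\setminus J|}w_J. $$
Adding multiples of the $\phi_i$ does not affect membership of $K$, so $h$ vanishes outside $K$.

We first bound $h$. Since $m\ge100k$, we have $\|b_J\|\le B/10$. If $w_J(y,u)\ne0$, then $\|u_J-b_J\|\le B/10$, and so $\|u\|\le B/5+m^{1/2}\le B/4$ for large $\sigma$. On the other hand, the integrand vanishes unless $(u_J,x)\in F$, in which case $\|(u_J,x)\|\ge0.9B$ and
$$ \frac{\varphi(u_J,x)}{\varphi(u)}\le\exp\left(-\frac{0.95\times0.81}2B^2+\frac{1.05}{32}B^2\right)\le e^{-B^2/3}. $$
The set of such $x$ has volume at most $B^m$. Hence $|h|\le C_kB^me^{-B^2/3}$, and \eqref{eq:bar} gives, for large $\sigma$,
\begin{equation}\label{eq:h}
 |\bar h|\le\delta,\qquad\delta=e^{-B^2/4}.
\end{equation}

Now let $\Phi$ be an integrable function of $Y^\perp$ and $N_{J_0}$, where $|J_0|\le k$. Replacing coordinates outside $J_0$ has no effect on $\Phi$, so $E(\Phi w_J)=E(\Phi w_{J\cap J_0})$. In $E(\Phi h)$, the sum over $J\subset I$ therefore cancels unless $I\subset J_0$. By M\"obius inversion, the remaining terms add up to $E(\Phi w_{J_0})=E(\Phi w)$. Thus
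\begin{equation}\label{eq:orth}
 E\{\Phi\cdot(w-h)\}=0.
\end{equation}

\emph{Step 4: the two processes.} Define $W^\pm=\varrho^\pm(Y)\,W$, where
$$ \varrho^+=1+\frac{\bar w-\bar h}{2\delta},\qquad\varrho^-=1-\frac{\bar w-\bar h}{1+2\delta}. $$
By \eqref{eq:w} and \eqref{eq:h}, both factors are bounded and strictly positive. For any sites $t_1,\dots,t_k$, any positive $z_1,\dots,z_k$ and any isometry $g$, equations \eqref{eq:shift} and \eqref{eq:orth} give
$$ E\Big\{(w-h)(Y^g)\max_i\frac{W(t_i)}{z_i}\Big\}=E\Big\{(w-h)(Y)\max_i\frac{W(g^{-1}t_i)}{z_i}\Big\}=0. $$
By \eqref{eq:bar} we may integrate over $g$, which yields $E\{\max_iW^\pm(t_i)/z_i\}=E\{\max_iW(t_i)/z_i\}$. Hence $W^\pm\in\W$ and $W^\pm\sim_kW$. Since $\varrho^\pm(Y^g)=\varrho^\pm(Y)$, equation \eqref{eq:shift} also gives
$$ E\Big\{\max_i\frac{W^\pm(gt_i)}{z_i}\Big\}=E\Big\{\max_i\frac{W^\pm(t_i)}{z_i}\Big\} $$
for any finite number of sites. So $W^\pm\in\W^\circ$.

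Finally, the geometric mean is homogeneous, and therefore $\theta_0(W^\pm,\lambda)/\theta_0(W,\lambda)=E_\lambda(\varrho^\pm)$. We have $\varrho^+\ge\bar w/(2\delta)$ and $\varrho^-\le1-\bar w+3\delta$. By \eqref{eq:w}, for large $\sigma$,
$$ E_\lambda(\varrho^+)\ge\frac{1-2\varepsilon}{2\delta}\ge e^{cB^2},\qquad E_\lambda(\varrho^-)\le2\varepsilon+3\delta\le e^{-cB^2}. $$
Part (ii) now follows from \eqref{eq:B} and $\sigma^2=T^\alpha$, after undoing the rescaling of space. \qed

\end{document}
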